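# Forging Agreement-on-the-Line with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Across many distribution shifts, the in-distribution (ID) and out-of-distribution (OOD) agreement rates of pairs of classifiers fall on a line in probit scale. This line is used as label-free evidence that accuracy follows the same line. We ask which agreement lines can be produced by Gaussian data that contain no information about the label. The answer has a sharp threshold at

$$m_c=\sqrt{2/(2+\pi)}\approx 0.6237 .$$

Take any ID distribution, any slope $0<m\le m_c$, and any linearly independent linear classifiers with finite probit agreements. Some Gaussian noise puts every pair *exactly* on the line of slope $m$ through the origin, while every classifier is at chance. This fails for every $m>m_c$, even with isotropic Gaussian ID data. We also find the order of the best worst-case residual at every slope, with further transitions at $1/\sqrt2$ and $1$. For models trained from random initialization, the noise can be fixed before the seeds are drawn, at the cost of a residual that vanishes in high dimension.

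## 1 INTRODUCTION

Estimating accuracy under distribution shift is hard when the shifted data have no labels. Miller et al. (2021) observed that probit-scaled OOD accuracy is often a linear function of probit-scaled ID accuracy. Baek et al. (2022) found that pairwise agreement tends to follow the same line. This suggests a procedure: plot the agreements, check that they are collinear, and read the OOD accuracies off the fitted line.

Baek, Raghunathan and Kolter (2025) study this procedure for linear classifiers on Gaussian data. They show numerically that scale shifts give an approximate agreement line when the *similarity score* of each pair lies in a certain range. They also argue that the procedure has no false positives.

Their analysis begins with a shift and examines one pair of models at a time. We begin with the line and examine all pairs together: **which agreement lines can pure noise draw?** Under Gaussian noise, a target agreement fixes the similarity score of a pair. These scores must jointly form a positive semidefinite (PSD) matrix, and the probit scale was not designed to respect that constraint. We show that it nevertheless does so, for every collection of models, up to an explicit slope.

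- In §4, we prove that Gaussian noise can forge an exact line for all collections if and only if $m\le m_c$. This gives exact false positives inside the Gaussian model.
- In §5, we treat steeper lines. For $n$ models, the best worst-case residual has order $1$, $\sqrt{\log\log n}$ or $\sqrt{\log n}$, depending on the slope.
- In §6, we construct a forgery from the training recipe alone. It covers gradient flow from random initialization.

## 2 RELATED WORKS

**On-the-line phenomena.** Miller et al. (2021) and Mania and Sra (2020) give conditions for linear accuracy trends. Lee et al. (2023) obtain linear disagreement trends in random features regression. Baek et al. (2022) observed that non-neural models can have agreement lines that differ from their accuracy lines. The closest work is Baek et al. (2025), from which we take the data model, the similarity score and the convex collection. Ying et al. (2026) relate a similar score to OOD performance, using OOD labels. To our knowledge, the agreement lines attainable without label information have not been characterized.

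**Limits of unlabeled estimation.** Without assumptions, no estimator of OOD accuracy always works, because labels can change while inputs stay fixed (Garg et al., 2022). That argument is unavailable in the Gaussian model, where the input law determines the joint law up to a global label flip.

**Signs of Gaussian vectors.** Applying a sine entrywise so that Gaussian rounding yields prescribed correlations is the idea of Krivine (1979). Power series with nonnegative coefficients are the classical entrywise positivity preservers (Schoenberg, 1942). Reading the signs of coefficients from the complex continuation of an inverse function follows Haagerup (1987). Hansen (2026) shows that centered Gaussians attain a vanishing volume fraction of all sign correlation matrices, and that a typical correlation matrix becomes attainable after linear shrinkage by about $2/\pi$. Our result concerns shrinkage in probit scale and holds for every agreement matrix. Its new analytic ingredient is Theorem 4.2. Section 5 uses the embedding results of Enflo (1969) and Bourgain (1985).

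## 3 PRELIMINARIES

### 3.1 Notations

Let $\phi$ and $\Phi$ be the standard normal density and CDF. Set $\psi=2\Phi-1$ and $\zeta=\psi^{-1}$. We write $f[C]$ for the entrywise application of $f$ to a matrix $C$.

### 3.2 Data

Under $\mathcal G(\mu,\Sigma)$, with $\Sigma\succ0$, the label $y$ is uniform on $\{\pm1\}$ and $\boldsymbol x\mid y\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$. A *Gaussian shift* is any $D'=\mathcal G(\mu',\Sigma')$. We call it *Gaussian noise* if $\mu'=0$, in which case every classifier has accuracy $1/2$. The ID distribution $D$ is arbitrary unless stated otherwise.

### 3.3 Model Collection

Model $w_i$ predicts $f_i(\boldsymbol x)=\operatorname{sgn}(w_i^\top\boldsymbol x)$, with $\operatorname{sgn}0=1$. A collection is *admissible* if $w_1,\dots,w_n$ are linearly independent and $0<\mathrm{Agr}_D(w_i,w_j)<1$ for $i\ne j$.

For $D=\mathcal G(\mu,\Sigma)$, let $w^\star\propto\Sigma^{-1}\mu$ be the unit Bayes classifier and $x_*$ its probit accuracy. A *convex collection* consists of models $w_i=a_iw^\star+\sqrt{1-a_i^2}\,\epsilon_i$, where the $\epsilon_i$ are independent uniform unit vectors orthogonal to $w^\star$. If $n<d$ and all $a_i\in[0,1)$, then almost surely it is admissible and its span does not contain $w^\star$.

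### 3.4 Expected Agreement

Let $C_{ij}=\mathbb E_D[f_if_j]=2\,\mathrm{Agr}_D(w_i,w_j)-1$. The matrix $C$ is PSD with unit diagonal, and the probit agreement is $\zeta(C_{ij})$. Primes denote the same quantities under $D'$.

Under $\mathcal G(\mu,\Sigma)$, model $i$ has probit accuracy $x_i=w_i^\top\mu/\|\Sigma^{1/2}w_i\|$. The similarity score $\rho_{ij}$ is the cosine between $\Sigma^{1/2}w_i$ and $\Sigma^{1/2}w_j$. Then

$$C_{ij}=A(x_i,x_j,\rho_{ij}),\qquad A(s,t,\rho)=\mathbb E[\operatorname{sgn}(s+Z_1)\operatorname{sgn}(t+Z_2)],$$

where $Z_1,Z_2$ are standard normals with correlation $\rho$. The derivative $\partial_\rho A$ is four times their joint density at $(s,t)$. In particular, $A(0,0,\rho)=\frac2\pi\arcsin\rho$, which is Sheppard's formula.

Any positive definite matrix of similarity scores can be produced by a change of covariance.

**Lemma 3.1** *Let $W\in\mathbb R^{d\times n}$ have rank $n$, let $\Sigma\succ0$ and $R\succ0$, and put $S=W^\top\Sigma W$. Then*

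$$\Sigma'=\Sigma+\Sigma WS^{-1}(R-S)S^{-1}W^\top\Sigma$$

*is positive definite, $W^\top\Sigma'W=R$, and $\operatorname{rank}(\Sigma'-\Sigma)\le n$.*

**Proof** Write any vector as $v=Wc+v_0$ with $W^\top\Sigma v_0=0$. Then $v^\top\Sigma'v=c^\top Rc+v_0^\top\Sigma v_0$. ∎

### 3.5 Agreement on the Line

As in Baek et al. (2025), lines pass through the origin. For a slope $m>0$, define

$$\mathrm{Res}_m(D')=\max_{i\ne j}\big|\Phi^{-1}(\mathrm{Agr}_{D'}(w_i,w_j))-m\,\Phi^{-1}(\mathrm{Agr}_{D}(w_i,w_j))\big| .$$

We use two odd functions, extended continuously to $[-1,1]$:

$$T_m(u)=\psi(m\zeta(u)),\qquad F_m(u)=\sin\big(\tfrac\pi2T_m(u)\big).$$

The residual is zero exactly when $C'=T_m[C]$. Under Gaussian noise, this means

$$\rho'=F_m[C].\tag{1}$$

## 4 AGREEMENT-ON-THE-LINE UNDER PURE NOISE

### 4.1 Exact Lines Below the Threshold

**Theorem 4.1** *Let $0<m\le m_c$. For every $D$ and every admissible collection, some Gaussian noise $D'=\mathcal G(0,\Sigma')$ has $\mathrm{Res}_m(D')=0$. The matrix $\Sigma'$ can be chosen to differ from any given $\Sigma\succ0$ in rank at most $n$.*

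This rests on the following fact, proved in §A.1.

**Theorem 4.2** *For $m>0$, all Taylor coefficients of $F_m$ at $0$ are nonnegative if and only if $m\le m_c$. In that case infinitely many are positive, and the series converges to $F_m$ on $[-1,1]$.*

**Proof of Theorem 4.1** Write $F_m[C]=\sum_kc_kC^{\circ k}$, where $C^{\circ k}$ is the entrywise power and $c_k\ge0$. Each term is PSD by the Schur product theorem. Admissibility gives $C^{\circ k}\to I$, so some term is positive definite. Hence $F_m[C]\succ0$, and its diagonal entries are $F_m(1)=1$. Lemma 3.1 with $W=[w_1,\dots,w_n]$ and $R=F_m[C]$ gives (1). ∎

### 4.2 False Positives

The quality of an accuracy trend can be judged by its correlation coefficient. Baek et al. (2025) instead use residuals from the line through the origin and the accuracy point of $w^\star$. An exact agreement line controls neither measure.

**Corollary 4.3** *Assume the setting of Theorem 4.1.*

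*(a) For every sufficiently small $\xi\in\mathbb R^n$, some Gaussian shift has $\mathrm{Res}_m=0$ and OOD probit accuracies $\xi_1,\dots,\xi_n$.*

*(b) Suppose $D$ is Gaussian and $w^\star\notin\operatorname{span}\{w_i\}$. Some Gaussian shift has $\mathrm{Res}_m=0$, gives $w^\star$ probit accuracy $mx_*$, and leaves every $w_i$ at chance.*

**Proof** (a) Since $\partial_\rho A>0$, the equations $A(\xi_i,\xi_j,\rho'_{ij})=T_m(C_{ij})$, for $i\neq j$, have solutions that are continuous in $\xi$ near $0$. With unit diagonal, the matrix $\rho'$ stays positive definite for small $\xi$. Apply Lemma 3.1 with $R=\rho'$ and solve $W^\top\mu'=\xi$.

(b) Keep $\Sigma'$ from Theorem 4.1. Take $\mu'$ to be a suitable multiple of the component of $w^\star$ orthogonal to all the $w_i$. This leaves the joint law of the scores $w_i^\top\boldsymbol x$ and the label unchanged. ∎

Suppose $n\ge3$ and the ID probit accuracies are finite and not all equal. By (a), the ID versus OOD correlation of probit accuracy can be any number in $[-1,1]$ while agreement is exactly linear. In (b), all agreement residuals in the sense of Baek et al. (2025) vanish, and the accuracy residuals equal $m|x_i|$.

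Neither statement contradicts their Theorem 5.1, which bounds one of three terms in the agreement residual and assumes that $w^\star$ is in the collection. They do show that the Gaussian model has false positives.

### 4.3 The Threshold Is Sharp

**Theorem 4.4** *Let $D=\mathcal G(\mu,I_d)$ with $\|\mu\|=x_*>0$, and suppose*

$$m^2>m_c^2\Big(1+\frac{3\pi}{8x_*^2}\Big).$$

*There are $\eta>0$, $n$ and $a_1,\dots,a_n\in(0,1)$, depending only on $m$ and $x_*$, such that the convex collection has the following property with probability tending to one as $d\to\infty$. Every Gaussian shift with $\mathrm{Res}_m(D')\le\eta$ satisfies*

$$\max_i\big|\mathrm{Acc}_{D'}(w_i)-\tfrac12\big|>\eta .$$

See §A.2 for the proof. Every $m>m_c$ satisfies the hypothesis when $x_*$ is large, so $m_c$ cannot be increased in Theorem 4.1. The isotropic experiments of Baek et al. (2025) have $x_*=2$. At that signal level, Theorem 4.1 covers $m\le0.62$ and Theorem 4.4 covers $m\ge0.71$.

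### 4.4 Practical Takeaways

**Goodness of fit.** On a forged line of slope $0.6$, a model with ID accuracy $\Phi(2)\approx97.7\%$ is predicted to have OOD accuracy $\Phi(1.2)\approx88.5\%$. The fit has $R^2=1$, and the true accuracy is $50\%$.

**Eigenvalue decay.** Baek et al. (2025) associate failures with fast-decaying covariance spectra. Starting from $\Sigma=I$, our $\Sigma'$ has at least $d-n$ eigenvalues equal to one. A flat bulk spectrum therefore does not exclude a forgery.

## 5 STEEPER LINES

Above $m_c$, we ask how close noise can come to the line. Define

$$r_n(m)=\sup\ \inf_{\Sigma'\succ0}\ \mathrm{Res}_m\big(\mathcal G(0,\Sigma')\big).$$

The supremum is over all $d$, all $D$, and all admissible collections of at most $n$ models whose ID agreements are at least $1/2$.

**Theorem 5.1** *For fixed $m>0$, as $n\to\infty$,*

$$r_n(m)=\begin{cases}0,& m\le m_c,\\ \Theta(1),& m_c<m\le1/\sqrt2,\\ \Theta\big(\sqrt{\log\log n}\big),&1/\sqrt2<m\le1,\\ \Theta\big(\sqrt{\log n}\big),&m>1.\end{cases}$$

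See §A.3 for the proof. The last two transitions have a geometric explanation. Disagreement is a metric, and the line sends a small disagreement $p$ to $p^{m^2+o(1)}$. Gaussian noise needs this to be roughly a Euclidean distance, which is guaranteed when $m^2\le1/2$. Any shift needs it to be a distance, which is guaranteed when $m^2\le1$.

Without Gaussianity, exact lines exist for all $m\le1$, and the same line can be either truthful or forged.

**Proposition 5.2** *Let $0<m\le1$ and take any admissible collection. There are two distributions with the same input law and with $\mathrm{Res}_m=0$. Under the first, accuracy lies exactly on the line of slope $m$. Under the second, every accuracy is $1/2$.*

**Proof** By (2) in §A.1, $T_m$ has nonnegative coefficients. They sum to $T_m(1)=1$, so $T_m(u)=\mathbb E[u^N]$ for a random odd integer $N$. Draw $N$ independent examples $(\boldsymbol x_\ell,y_\ell)$ from $D$ and set

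$$\sigma_i=\prod_\ell f_i(\boldsymbol x_\ell),\qquad y'=\prod_\ell y_\ell,\qquad \boldsymbol x'=W(W^\top W)^{-1}\sigma .$$

Then $f_i(\boldsymbol x')=\sigma_i$, $\mathbb E[\sigma_i\sigma_j]=T_m(C_{ij})$, and $\mathbb E[\sigma_iy']=T_m(2\,\mathrm{Acc}_D(w_i)-1)$. For the second distribution, replace $y'$ by an independent uniform sign. ∎

## 6 FORGERIES FOR TRAINED MODELS

The noise in Theorem 4.1 depends on the realized weights. We now remove this dependence and allow many more models than dimensions.

A *recipe* is a random model $v+Bg$, where $v\in\mathbb R^d$, $B\in\mathbb R^{d\times d}$, and the seed is $g\sim\mathcal N(0,I/d)$. For example, population gradient flow on $\frac12\mathbb E(y-w^\top\boldsymbol x)^2$, started at $g$ and stopped at time $t$, is the recipe

$$v=H^{-1}(I-e^{-tH})\mu,\qquad B=e^{-tH},\qquad H=\Sigma+\mu\mu^\top .$$

**Theorem 6.1** *Let $D=\mathcal G(\mu,\Sigma)$ and $0<m\le m_c$, and fix recipes $(v_s,B_s)_{s=1}^k$. Suppose $\|\mu\|\le L$ and the singular values of $\Sigma$, of each $B_s$, and of $V=[v_1,\dots,v_k]$ lie in $[1/L,L]$, with $k\le d$.*

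*There are a constant $\kappa=\kappa(k,L,m)$ and a deterministic $\Sigma'\succ0$ with $\operatorname{rank}(\Sigma'-\Sigma)\le k$ such that the following holds. If $n\geq2$ models are drawn from these recipes with independent seeds and $\log(n/\delta)\le d/\kappa$, then with probability at least $1-\delta$,*

$$\mathrm{Res}_m\big(\mathcal G(0,\Sigma')\big)\le\kappa\sqrt{\log(n/\delta)/d}.$$

See §A.4 for the proof. There we also verify the hypothesis for gradient flow with $k$ stopping times on a covariance with $k$ distinct eigenvalues. The mean vectors of a convex collection are collinear, so they do not satisfy the hypothesis when $k\ge2$.

## 7 CONCLUSION

An exact agreement line of slope at most $\sqrt{2/(2+\pi)}$ is compatible with a complete loss of accuracy, even for linear models on Gaussian data. This is the largest slope at which Gaussian noise can forge the line for every admissible collection.

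Our shifts are constructed, and we do not claim that natural shifts resemble them. The results concern pairwise agreement, so statistics of the real-valued scores may still expose a forgery. The margin in Theorem 4.4 may be small, so a steep slope should not be read as a practical guarantee. We leave open multiclass models, nonzero intercepts, and the exact threshold at each finite $x_*$.

## A APPENDIX

### A.1 PROOF OF 4.2: SIGNS OF THE TAYLOR COEFFICIENTS

We use three classical facts.

- **Extended maximum principle** (Ransford, 1995, §3.6). Let $h$ be bounded and harmonic on a domain contained in a half-plane. If $\limsup h\le0$ at all but finitely many boundary points, counting $\infty$, then $h\le0$.
- **Pick functions** (Donoghue, 1974, Ch. II). Let $p$ be analytic with $\operatorname{Im}p\ge0$ on the upper half-plane. Suppose it continues analytically across $(-\infty,1)$ with real values. Then
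$$p(\omega)=a+b\omega+\int_{[1,\infty)}\Big(\frac1{v-\omega}-\frac v{1+v^2}\Big)d\nu(v)$$
for some real $a$, some $b\ge0$ and a positive measure $\nu$ with $\int(1+v^2)^{-1}d\nu<\infty$. So its Taylor coefficients at $0$ of order at least one are nonnegative.
- **Pringsheim's theorem.** A real-analytic function on $(-1,1)$ with nonnegative Taylor coefficients at $0$ equals its Taylor series on $(-1,1)$.

Differentiation gives

$$\zeta'=\sqrt{\pi/2}\;e^{\zeta^2/2},\qquad T_m'=m\,e^{(1-m^2)\zeta^2/2}.\tag{2}$$

By induction, the first identity shows that $\zeta$ has nonnegative coefficients. The second then shows the same for $T_m$ when $m\le1$.

Define

$$G(z)=\frac{\pi\phi(z)\tan(\frac\pi2\psi(z))}{z},\qquad P(u)=\frac\pi2-G(m\zeta(u)).$$

The function $G$ is even and meromorphic. It is analytic and real on both coordinate axes, and $G(0)=\pi/2$. We have $F_m'=\frac\pi2T_m'\cos(\frac\pi2T_m)$ and $m_c^{-2}=1+\pi/2$. Therefore

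$$(\log F_m')'=\zeta\zeta'\big[1-m^2-m^2G(m\zeta)\big]=\zeta\zeta'\Big[1-\frac{m^2}{m_c^2}+m^2P\Big].\tag{3}$$

Expanding at $0$,

$$F_m(u)=\frac{\pi m}2\Big[u+\frac\pi{12}\Big(1-\frac{m^2}{m_c^2}\Big)u^3+O(u^5)\Big].\tag{4}$$

So $m\le m_c$ is necessary. For sufficiency, we show that $P$ has nonnegative coefficients.

Write $z=s+it$. Let $Q=\{s>0,\ t>0\}$ and $U_c=\{z\in Q:st<c\}$, and let $\operatorname{Arg}$ be the principal argument. The Mills ratio is

$$M(z)=\frac{\Phi(-z)}{\phi(z)}=\int_0^\infty e^{-zv-v^2/2}\,dv .$$

**Lemma A.1** *For $z\in Q$, we have $-\operatorname{Arg}z<\operatorname{Arg}M(z)<0$. Also, $zM(z)\to1$ as $z\to\infty$ in $\overline Q$.*

**Proof** We have $\operatorname{Im}M(z)=-\int_0^\infty e^{-sv-v^2/2}\sin(tv)\,dv<0$, because the weight is positive and strictly decreasing.

Substituting $e^{-v^2/2}=\mathbb E\cos(vZ)$, with $Z$ standard normal, gives $zM(z)=\mathbb E[z^2/(z^2+Z^2)]$. This has positive imaginary part, since $\operatorname{Im}z^2>0$. The number $\operatorname{Arg}z+\operatorname{Arg}M(z)$ thus lies in $(-\pi,\pi/2)$ and has positive sine, so it is positive.

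Two integrations by parts give $zM(z)=1+O(1/|z|)$ on $\overline Q$. ∎

It follows that $\alpha(z)=-st+\operatorname{Arg}M(z)$ is an argument of $\Phi(-z)$, and that

$$-st-\operatorname{Arg}z<\alpha(z)<-st\qquad(z\in Q).\tag{5}$$

**Lemma A.2** *The function $\zeta$ continues analytically to $Q$, with values in $U_\pi$. This branch continues across $[0,1)$ with real values and across $i[0,\infty)$ with imaginary values.*

**Proof** Let $\Omega=\{z\in U_\pi:\psi(z)\in Q\}$. We claim that $\psi:\Omega\to Q$ is proper.

First, $\psi$ sends no boundary point of $U_\pi$ into $Q$. It preserves both axes. On the hyperbola $st=\pi$, (5) gives $\alpha\in(-3\pi/2,-\pi)$, so $\psi(z)=1-2\Phi(-z)$ has negative imaginary part.

Second, an unbounded sequence in $U_\pi$ has a subsequence along which either $s\to\infty$ and $t\to0$, or $t\to\infty$ and $s\to0$. By Lemma A.1, $\psi\to1$ in the first case and $|\psi|\to\infty$ in the second. So preimages of compact subsets of $Q$ are compact, which proves the claim.

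Since $\psi'=2\phi$ never vanishes, $\psi:\Omega\to Q$ is a covering map. For small $u\in Q$, the power series $\zeta(u)$ takes values in $\Omega$. As $Q$ is simply connected, this local inverse extends to all of $Q$.

Finally, $\psi$ maps $[0,\infty)$ bijectively onto $[0,1)$, and $i[0,\infty)$ bijectively onto itself. Its local inverses along these sets continue the germ of $\zeta$ at $0$. By the identity theorem, they agree with our branch on the side lying in $Q$. ∎

**Lemma A.3** *On $U_{\pi/2}$, the function $G$ is analytic and $\operatorname{Im}G\le0$.*

**Proof** Put $q=\Phi(-z)$, so that $G(z)=\pi\phi(z)\cot(\pi q)/z$. For $z\in Q$ with $st\le\pi/2$, (5) gives $\operatorname{Arg}q=\alpha\in(-\pi,0)$. The cotangent maps the lower half-plane analytically into the upper half-plane. So $G$ is analytic there, and

$$h(z)=\operatorname{Arg}\cot(\pi q)-st-\operatorname{Arg}z$$

is a bounded harmonic argument of $G$, with $h>-\pi$. It suffices to prove $h\le0$. We check the three pieces of the boundary.

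On the positive real axis, $\cot(\pi q)>0$, so $h\to0$. On the positive imaginary axis, $\cot(\pi q)=\tan(\frac\pi2\psi(z))\in i(0,\infty)$, so again $h\to0$.

On the hyperbola $st=\pi/2$, (5) gives $\alpha\in(-\pi,-\pi/2)$, so $\operatorname{Im}q^2>0$. Every summand in

$$\pi q\cot(\pi q)=1-2\sum_{k\ge1}\frac{q^2}{k^2-q^2}$$

then has positive imaginary part, and hence $\operatorname{Im}(q\cot\pi q)<0$. The number $\alpha+\operatorname{Arg}\cot(\pi q)$ lies in $(-\pi,\pi/2)$ and has negative sine, so it is negative. By (5),

$$\operatorname{Arg}\cot(\pi q)<-\alpha<st+\operatorname{Arg}z .$$

Thus $h<0$ on the hyperbola. The extended maximum principle, with exceptional points $0$ and $\infty$, gives $h\le0$. ∎

**Completing the proof.** Let $m\le m_c$. Then $m^2<1/2$, so by Lemma A.2, $m\zeta$ maps $Q$ into $U_{\pi/2}$. By Lemma A.3, $p(\omega)=P(\sqrt\omega)$ is analytic with $\operatorname{Im}p\ge0$ on the upper half-plane.

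By Lemma A.2, $p$ continues with real values across $(-\infty,0)$ and $(0,1)$. It is analytic at $0$ because $P$ is even, and $p(0)=0$. The Pick representation now shows that $p$, and hence $P$, has nonnegative coefficients.

By (3), $F_m'=\frac{\pi m}2e^{E}$ for a power series $E$ with nonnegative coefficients and $E(0)=0$. This series is nonzero, because Lemma A.1 gives $G(z)\to1$ as $z\to+\infty$, so that $P\not\equiv0$. Therefore $F_m$ has nonnegative coefficients, infinitely many of them positive. Convergence on $(-1,1)$ follows from Pringsheim's theorem. Convergence at $\pm1$ follows from monotone convergence and oddness. ∎

### A.2 PROOF OF 4.4: SHARPNESS ON CONVEX COLLECTIONS

Put $r=x_*^{-2}$ and $K(s,t)=A(s,t,rst)$. In a convex collection, $x_i=a_ix_*$. For $i\ne j$, we have $\rho_{ij}\to a_ia_j$ in probability as $d\to\infty$, so $C_{ij}\to K(x_i,x_j)$.

**A negative minor.** Integrating Mehler's expansion of the bivariate normal density gives

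$$A(s,t,\rho)=\psi(s)\psi(t)+4\phi(s)\phi(t)\Big[\rho+\frac{\rho^2}2st+\frac{\rho^3}6(s^2-1)(t^2-1)+O(\rho^4)\Big].$$

The function $K$ is analytic near the origin and odd in each variable. So $F_m(K(s,t))=m\,st\,J(s^2,t^2)$ for an analytic function $J(u,v)=\sum J_{ab}u^av^b$. Using (4), and writing $\theta=(m^2/m_c^2-1)/(3\pi)$, we find

$$J_{00}=1+r,\qquad J_{01}=J_{10}=-\frac16-\frac r2,\qquad J_{11}=\frac1{36}+\frac r4+\frac{r^2}2+\frac{r^3}6-\theta(1+r)^3 .$$

Hence

$$\Delta:=J_{00}J_{11}-J_{01}^2=\frac r9+\frac{r^2}2+\frac{2r^3}3+\frac{r^4}6-\theta(1+r)^4\le\Big(\frac r8-\theta\Big)(1+r)^4 .$$

The hypothesis says that $\theta>r/8$, so $\Delta<0$. As $u,v\to0$,

$$J(u,u)J(v,v)-J(u,v)^2=(u-v)^2(\Delta+o(1)).$$

We can therefore fix $s_1,s_2\in(0,x_*)$ such that the $2\times2$ matrix $\Gamma_{ab}=F_m(K(s_a,s_b))$ has negative determinant. Choose $c$ with $\|c\|_1=1$ and $c^\top\Gamma c=-\gamma<0$.

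**The collection.** Take $N\ge8/\gamma$ models at each of the probit accuracies $s_1,s_2$, and let $\ell(i)\in\{1,2\}$ be the level of model $i$. With probability tending to one, $|F_m(C_{ij})-\Gamma_{\ell(i)\ell(j)}|\le\gamma/4$ for all $i\ne j$. Set $\eta=\gamma/32$.

Suppose a Gaussian shift has $\mathrm{Res}_m\le\eta$ and all accuracies within $\eta$ of $1/2$. Since $\Pr[\operatorname{sgn}(s+Z)\ne\operatorname{sgn}Z]=|\Phi(s)-\frac12|$, we have $|C'_{ij}-\frac2\pi\arcsin\rho'_{ij}|\le4\eta$. Since $\psi$ is 1-Lipschitz, $|C'_{ij}-T_m(C_{ij})|\le\eta$. Together these give

$$|\rho'_{ij}-F_m(C_{ij})|\le\tfrac\pi2\cdot5\eta\le\gamma/4 .$$

Let $v_i=c_{\ell(i)}/N$, so that $\|v\|_1=1$ and $\|v\|_2^2\le1/N$. Then

$$v^\top\rho'v\le-\gamma+\frac\gamma2+\frac2N<0 .$$

This contradicts $\rho'\succeq0$. ∎

### A.3 PROOF OF 5.1: THE BEST RESIDUAL AT EACH SLOPE

The case $m\le m_c$ is Theorem 4.1. For the other cases, let $p_{ij}\le1/2$ and $p'_{ij}$ be the ID and OOD disagreement rates. The target for $p'_{ij}$ is $\tau(p_{ij})$, where $\tau(p)=\Phi(m\Phi^{-1}(p))$.

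Under Gaussian noise, $\rho'$ is the Gram matrix of unit vectors $e_i$, and

$$p'_{ij}=\tfrac1\pi\arccos\rho'_{ij},\qquad 2p'_{ij}\le\|e_i-e_j\|\le\pi p'_{ij}.\tag{6}$$

By Lemma 3.1 and continuity, any PSD matrix with unit diagonal and off-diagonal entries in $(-1,1)$ can serve as $\rho'$ when bounding the infimum.

For $z,t\ge0$, we have $\Phi(-z-t)\le e^{-t^2/2}\Phi(-z)$. Consequently

$$p/\Lambda\le\tilde p\le p\le\tfrac12\quad\Longrightarrow\quad|\Phi^{-1}(p)-\Phi^{-1}(\tilde p)|\le\sqrt{2\log\Lambda}.\tag{7}$$

**Upper bound for $m\le1/\sqrt2$.** Take $\rho'=T_{\sqrt2m}[C]$, which is PSD by (2) and the Schur product theorem. A pair with target probit agreement $t\ge0$ receives probit agreement $t'$, where

$$\Phi(-t')=\tfrac2\pi\arcsin\sqrt{\Phi(-\sqrt2\,t)} .$$

As $t\to\infty$, $\log\Phi(-t)=-t^2/2+O(\log t)$, so $t'^2=t^2+O(\log t)$. The continuous function $t'-t$ therefore tends to zero and is bounded on $[0,\infty)$.

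**Upper bound for $m\le1$.** By (2), $\tau$ is increasing and concave on $[0,1/2]$, with $\tau(0)=0$. So $\tau(p_{ij})$ is a metric. Bourgain's theorem says that every $n$-point metric embeds in Euclidean space with distortion $\Lambda=O(\log n)$. This gives points $b_i$ with

$$\tau(p_{ij})/\Lambda\le\|b_i-b_j\|\le\tau(p_{ij})\le\tfrac12 .$$

Take the Gaussian kernel matrix $\rho'_{ij}=\exp(-\|b_i-b_j\|^2)$. Since $v/2\le1-e^{-v}\le v$ on $[0,1]$, we have $\|b_i-b_j\|\le\|e_i-e_j\|\le\sqrt2\,\|b_i-b_j\|$. By (6), $\tau(p_{ij})/(\pi\Lambda)\le p'_{ij}\le\tau(p_{ij})$. By (7), the residual is $O(\sqrt{\log\log n})$.

**Upper bound for $m>1$.** Let $\tilde p_{ij}$ be the minimum, over paths from $i$ to $j$, of the largest $p$-length of a step. This is an ultrametric, and $p_{ij}/n\le\tilde p_{ij}\le p_{ij}$. Put $\rho'_{ij}=\cos(\pi\tau(\tilde p_{ij}))\in[0,1]$.

For each $v\in[0,1]$, the relation $\rho'_{ij}\ge v$ is an equivalence relation, so its indicator matrix is PSD. Integrating over $v$ shows that $\rho'$ is PSD. By (7), the residual is at most $m\sqrt{2\log n}$.

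**Lower bound for $m>m_c$.** Apply Theorem 4.4 with $x_*$ large. The ID agreements there exceed $1/2$ with probability tending to one, because $K>0$ on $(0,x_*)^2$. So $r_n(m)\ge\eta$ for all large $n$.

**Lower bounds for $m>1/\sqrt2$ and $m>1$.** Any joint law of predictions is realized by coordinate classifiers on $\{\pm1\}^n$. Index the models by sets $S\subseteq\{1,\dots,k\}$. Draw $j$ uniformly from $\{1,\dots,2k\}$, and let model $S$ predict $-1$ exactly when $j\in S$.

Complementary sets have probit agreement $0$. Sets differing in one element have probit agreement $z_k=\Phi^{-1}(1-\frac1{2k})\sim\sqrt{2\log k}$.

Fix $0<c<m$, and suppose that for infinitely many $k$ some noise has residual at most $cz_k$. Then complementary pairs have $p'\ge k^{-c^2+o(1)}$, and neighboring pairs have $p'\le k^{-(m-c)^2+o(1)}$.

First use all $2^k$ sets, with $k=\lfloor\log_2n\rfloor$. Enflo's inequality states that any Euclidean vectors $e_S$ satisfy

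$$\sum_S\|e_S-e_{S^c}\|^2\le\sum_S\sum_{j=1}^k\|e_S-e_{S\triangle\{j\}}\|^2 .$$

With (6), this forces $(m-c)^2-c^2\le1/2$. Hence, for $m>1/\sqrt2$,

$$r_n(m)\ge\Big(\frac{m^2-1/2}{2m}-o(1)\Big)\sqrt{2\log\log n}.$$

Next use only the chain of sets $\{1,\dots,j\}$ for $0\le j\le k=n-1$. The triangle inequality for $p'$ forces $(m-c)^2-c^2\le1$. Hence, for $m>1$,

$$r_n(m)\ge\Big(\frac{m^2-1}{2m}-o(1)\Big)\sqrt{2\log n}.\qquad∎$$

### A.4 PROOF OF 6.1: NOISE CHOSEN BEFORE THE SEEDS

Implied constants depend only on $k,L,m$. Let $\varepsilon=\sqrt{\log(n/\delta)/d}$, which is small when $\kappa$ is large. Write $s$ and $t$ for the recipes of models $i$ and $j$, and put $\nu_s(S)=\operatorname{tr}(B_s^\top SB_s)/d$.

Let $S$ be deterministic and symmetric, with $\|S\|=O(1)$. Apply the Gaussian tail bound to linear forms in the seeds, Bernstein's inequality to quadratic forms, and a union bound. With probability at least $1-\delta/2$, for all $i,j$,

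$$w_i^\top Sw_j=v_s^\top Sv_t+\mathbf 1_{i=j}\,\nu_s(S)+O(\varepsilon),\qquad w_i^\top\mu=v_s^\top\mu+O(\varepsilon).\tag{8}$$

We use this for $S=\Sigma$ and for $S=\Sigma'$ defined below.

**ID agreement.** Let $\nu_s=\nu_s(\Sigma)\in[L^{-3},L^3]$ and $\ell_s^2=v_s^\top\Sigma v_s+\nu_s$. Define the PSD matrix

$$\bar C_{st}=\mathbb E_D\Big[\psi\Big(\frac{v_s^\top\boldsymbol x}{\sqrt{\nu_s}}\Big)\psi\Big(\frac{v_t^\top\boldsymbol x}{\sqrt{\nu_t}}\Big)\Big]=A\Big(\frac{v_s^\top\mu}{\ell_s},\frac{v_t^\top\mu}{\ell_t},\frac{v_s^\top\Sigma v_t}{\ell_s\ell_t}\Big).$$

The second equality follows from $\psi(z)=\mathbb E\operatorname{sgn}(z+Z)$, with an independent $Z$ for each factor. The arguments of $A$ lie in a fixed compact subset of $\mathbb R^2\times(-1,1)$. So $|\bar C_{st}|$ is bounded away from $1$, and (8) gives $C_{ij}=\bar C_{st}+O(\varepsilon)$ for $i\ne j$.

**The noise.** By Theorem 4.2, $R=F_m[\bar C]$ is PSD. Its entries are bounded away from $\pm1$. Put $\lambda_s=\sqrt{\nu_s/(1-R_{ss})}$, and use Lemma 3.1 to choose $\Sigma'$ with

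$$V^\top\Sigma'V=(\lambda_s\lambda_tR_{st})_{s,t}+I/d .$$

Then $\|\Sigma'\|=O(1)$ and $\operatorname{rank}(\Sigma'-\Sigma)\le k$, so $\nu_s(\Sigma')=\nu_s+O(1/d)$.

Since $\lambda_s^2R_{ss}+\nu_s=\lambda_s^2$, (8) gives $w_i^\top\Sigma'w_i=\lambda_s^2+O(\varepsilon)$. For $i\ne j$, it then gives $\rho'_{ij}=R_{st}+O(\varepsilon)$. Therefore

$$\zeta(C'_{ij})=m\zeta(\bar C_{st})+O(\varepsilon)=m\zeta(C_{ij})+O(\varepsilon).\qquad∎$$

**Gradient flow.** Suppose $\Sigma$ has $k$ fixed distinct eigenvalues, and the projections of $\mu$ on their eigenspaces have fixed nonzero lengths. Fix distinct stopping times $t_1,\dots,t_k>0$.

The Krylov spaces of $(H,\mu)$ and $(\Sigma,\mu)$ coincide and have dimension $k$. So $\mu$ has nonzero components in $k$ eigenspaces of $H$. If $\sum_sc_sv_s=0$, then $\sum_sc_s(1-e^{-t_s\lambda})$ vanishes at those $k$ eigenvalues and at $\lambda=0$. A nonzero combination of $k+1$ distinct real exponentials has at most $k$ real zeros, so $c=0$.

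The matrix $V^\top V$ is therefore positive definite, and it does not depend on $d$. The spectrum of $H$ is bounded, which controls the singular values of each $B_s$. The hypothesis of Theorem 6.1 thus holds with $L$ independent of $d$.
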